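# Optimal Routing in Large Clos Networks at Fixed Occupancy: The Exponent of the Loss for Expansion Below 3/2

Claude

*Autonomous unpublished manuscript*

*Beneš posed the problem of routing calls through a connecting network so as to minimize the probability of loss, when the state is known and calls in progress cannot be moved. We study this problem, in his Markov model, for three-stage Clos networks with $m$ middle switches and with $r$ outer switches of $n$ terminals on each side. The traffic is that which gives a nonblocking network a fixed occupancy $\rho<1$. Both $n$ and $r$ tend to infinity, with $\ln r=o(\sqrt n)$, and $m/n$ tends to a limit $\mu$ between $\rho$ and $2$.*

*For $\mu<3/2$ the logarithm of the least loss is asymptotic to*

$$-nD(\min\{\mu,1\})-(m-n)^+\ln r,$$

*where $D$ is binary relative entropy with respect to $\rho$. On this logarithmic scale the square network has least loss $\rho^n$, and each further middle switch divides the loss by $r$. For $3/2\le\mu<2$ we find the logarithm to within a constant factor.*

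*The exponent displayed is attained for $\mu>1$, and approached as closely as desired for $\mu\le1$, by hunting at random over a primary group of middle switches and holding the rest in reserve. A safeguard rejects calls in certain states, but accounts for a vanishing fraction of the loss. Random hunting without a reserve, under the same safeguard, loses at least $e^{-o(n)}$ times what Jacobaeus's formula predicts. The gain from optimal routing over this rule is therefore exponential in $n$ when $m\le n$, and larger than any exponential when $1<\mu<2$.*

## I. INTRODUCTION

A connecting network usually offers a call many routes, and the one chosen affects which later calls are blocked. Beneš [1] made the best choice of routes a precise problem of Markov control. He reduced it to a linear program with variables for every state, and described the optimal routes in networks having certain monotone properties. For a Clos network with four inlets he computed that optimal routing can lose an order of magnitude less than random routing. He left open what happens in large networks: how much can be gained, and whether a simple rule gains it.

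For the three-stage network with $n$ terminals per outer switch and $m$ middle switches, two facts are classical. No call is ever blocked if $m\ge 2n-1$ [2], and $m\ge n$ suffices if calls in progress may be rearranged [3]. Without rearrangement, no rule avoids blocking altogether when $m<2n-1$ and there are enough outer switches [4].

The blocking is customarily estimated by the formulas of Jacobaeus [5] and Lee [6], which assume a distribution for the busy links. Particular rules, such as packing, have been studied by further approximations and by simulation [7]. None of this determines the least loss over all rules, and we know of no earlier determination of its rate of decrease at fixed occupancy.

We find that rate here, for networks in which the size of the outer switches grows and their number $r$ grows with $\ln r=o(\sqrt n)$. It is found exactly when the expansion $m/n$ is below $3/2$, and to within a constant factor when it is below $2$. For expansion above 1 it is of a different order from the classical estimates.

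Sections II to IV describe the model and the rule. The theorems are stated and discussed in Section V. Sections VI to XI prove, in turn, a lower bound for every rule, an upper bound for the proposed rule, and a lower bound for random hunting.

## II. STATES, TRAFFIC, AND ROUTING RULES

The network has $r$ *inlet switches* with $n$ inlets each, $r$ *outlet switches* with $n$ outlets each, and $m$ *middle switches*, numbered $c=1,\dots,m$. We write $u$ for an inlet switch, $v$ for an outlet switch, and $w$ for an *outer* switch of either kind. The *partners* of $w$ are the outer switches on the other side.

One link $(w,c)$ joins each outer switch to each middle switch. A call from $u$ to $v$ through $c$ occupies an inlet of $u$, an outlet of $v$, and the links $(u,c)$ and $(v,c)$. We say that $c$ is *available* to $u,v$ if both links are idle.

The traffic is that of [1]. Each idle inlet attempts a call to each idle outlet at rate $\lambda$. Holding times are independent and exponential, with mean 1.

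A *rule* specifies, for every state and every attempt, the probability of using each available middle switch. With the remaining probability the attempt is *lost*. A rule may thus use complete information, may randomize, and may reject calls that are not blocked.

Each rule defines a finite Markov process with rates $q_{xy}$ and a unique equilibrium distribution $\pi$. We write

$$Qf(x)=\sum_y q_{xy}[f(y)-f(x)].$$

Let $L$ be the equilibrium rate of lost attempts. The *loss* $\Pr\{bl\}$ is $L$ divided by the equilibrium rate of all attempts. Its minimum over all rules is denoted by $P^*$.

## III. FORMULATION OF THE PROBLEM FOR LARGE NETWORKS

Fix $0<\rho<1$, and put $\Lambda=\rho/(1-\rho)^2$. Throughout the paper $n\to\infty$ and

$$\lambda=\frac{\Lambda}{nr},\qquad r\to\infty,\qquad \ln r=o(\sqrt n),\qquad \frac mn\to\mu\in(\rho,2). \tag{1}$$

The usual proportion $r=n$ is included, as is any power of $n$.

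Let $d_w$ be the number of calls at $w$, let $\ell_w=d_w/n$, and let $\ell$ be the average of $\ell_w$ over either side. The rates of attempts for a pair $u,v$, for a switch $w$, and for the whole network are respectively

$$\lambda(n-d_u)(n-d_v)\le\frac{\Lambda n}{r},\qquad \Lambda n(1-\ell_w)(1-\ell),\qquad \Lambda nr(1-\ell)^2. \tag{2}$$

Thus attempts and hangups balance at occupancy $\ell=\rho$.

In equilibrium $E\ell\le\Lambda E(1-\ell)^2$. Together with Jensen's inequality this gives $E(1-\ell)^2\ge(1-\rho)^2$. Hence, for every rule,

$$\ln\Pr\{bl\}=\ln L+o(n). \tag{3}$$

We use the notation

$$D(x)=x\ln\frac x\rho+(1-x)\ln\frac{1-x}{1-\rho},\qquad t=\max\{m-n,0\},$$

$$\mathcal E=nD(\min\{\mu,1\})+t\ln r.$$

In particular $D(1)=\ln(1/\rho)$.

## IV. A PRINCIPLE OF ROUTING

One of the principles considered in [1] comes from gradings: a call should take an overflow circuit only if no primary circuit will serve. The middle switches of a Clos network are all alike, but the control can impose such a distinction on them.

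Call the middle switches $1,\dots,p$ *primary* and the others the *reserve*. Let $z_w$ be the fraction of the $p$ primary links of $w$ that are idle. Let $N_{uv}$ be the fraction of the primary switches available to $u,v$. Given a constant $\zeta>0$, put

$$\sigma^2=\frac1{r^2}\sum_{u,v}(N_{uv}-z_uz_v)^2,\qquad \varphi=\frac1r\,\#\{w:z_w<\zeta\}.$$

Given a second constant $\eta_0>0$, call a state *open* if $\sigma^2+\varphi\le\eta_0^2$, and *closed* otherwise.

The *reserve rule* is as follows.

(*i*) In an open state, choose uniformly among the available primary switches.

(*ii*) If there is none, use the available reserve switch of lowest number.

(*iii*) In a closed state, reject all attempts.

Clause (*iii*) is the *safeguard*. It prevents the network from remaining in states where the idle links on the two sides are badly matched. By *random hunting* we mean the case $p=m$, with the safeguard retained.

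We always suppose that

$$p/n\to\mu_0>\rho,\qquad 0<\zeta<1-\rho/\mu_0,\qquad 0<\eta_0\le\eta^*(\rho,\mu_0,\zeta), \tag{4}$$

where $\eta^*$ is a positive constant supplied by the proof of Lemma 5.

## V. SUMMARY AND DISCUSSION

*Theorem 1: Assume (1). If $m\le 3n/2-1$, then*

$$\ln(1/P^*)=(1+o(1))\,\mathcal E.$$

*For every $1<\mu<2$ there is a constant $C_\mu$ such that, for large $n$,*

$$(1-o(1))(m-n)\ln r\le\ln(1/P^*)\le C_\mu\, n\ln r.$$

*Theorem 2: Assume (1) and (4), with $\mu_0<\min\{\mu,1\}$. Under the reserve rule,*

$$\Pr\{bl\}\le e^{-nD(\mu_0)+o(n)}\left(\frac{\ln^6r}{r}\right)^{t}.$$

*For every fixed $M$, the closed states have probability at most $r^{-Mn}$ when $n$ is large.*

For comparison, let $S,T$ be independent random subsets of $\{1,\dots,m\}$. The size of each is binomial $(n,\rho)$, conditioned to be at most $m$, and sets of the same size are equally likely. Let $J$ be the probability that $S\cup T=\{1,\dots,m\}$. For $m\ge n$ this is Jacobaeus's expression

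$$J=\frac{(n!)^2}{m!\,(2n-m)!}\,\rho^m(2-\rho)^{2n-m}.$$

*Theorem 3: Assume (1) and (4), with $p=m$. Under random hunting with the safeguard, $\Pr\{bl\}\ge e^{-o(n)}J$.*

Under (1), these results compare as follows.

| Network | Least loss | Lower bound for random hunting |
|---|---|---|
| $\rho<\mu<1$ | $e^{-nD(\mu)+o(n)}$ | $e^{-n(D(\mu)-\gamma)}$ for some $\gamma>0$ |
| $m=n$ | $\rho^{\,n+o(n)}$ | $[1-(1-\rho)^2]^{\,n+o(n)}$ |
| $1<\mu<3/2$ | $r^{-(1+o(1))(m-n)}$ | $e^{-O(n)}$ |
| $3/2\le\mu<2$ | $r^{-\Theta(n)}$ | $e^{-O(n)}$ |

Four conclusions bear on questions raised in [1].

(*i*) The value of good routing grows without bound with the size of the network. For $m=n$ it replaces Lee's probability that one of two links is busy by the probability that a single link is busy.

(*ii*) The overflow principle for gradings gives the optimal exponent when $\mu<3/2$. One fixed choice of parameters attains it if $\mu>1$. If $\mu\le1$ it is approached by taking $\mu_0$ near $\mu$.

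(*iii*) The rule need not be adjusted to the traffic. Parameters that serve for one $\rho$ serve for every smaller fixed $\rho$.

(*iv*) Apart from the safeguard, the rule looks only at the two outer switches concerned and rejects no unblocked call. By Theorems 1 and 2, the safeguard causes a vanishing fraction of the losses.

The factor $r^{-t}$ has a simple source. A switch that holds many calls on middle switches numbered above $n$ must have many idle links below. Almost every partner shares one of these. The switch can be driven further into the reserve only by calls with a few exceptional partners, and each such call costs a factor of about $1/r$. Conversely, when $m\le3n/2-1$, at most $t+1$ calls with one suitable partner defeat any rule.

Several ingredients have precedents. A random choice from a main set of colors, backed by a small set used greedily, is standard in online edge coloring; see Blikstad, Svensson, Vintan, and Wajc [8]. Dudeja, Goswami, and Saks [9] analyze uniform random choice in dense graphs. Those papers concern simple graphs without deletions. Large effects of routing on equilibrium loss are known for fully connected trunk networks [10, 11], where they come from balancing loads. Our Lemma 1 is a version of Hajek's drift bound [12]. The norm in Section VIII is the four-cycle measure of quasi-randomness of Chung, Graham, and Wilson [13].

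The results are logarithmic limits, and do not give numerical losses for a particular network. We do not find the exact constant when $3/2<\mu<2$. Nor do we prove that the safeguard can be removed, or decide whether ordinary packing attains the optimal exponent.

## VI. NEGLIGIBLE SETS OF STATES

A quantity is *negligible* if, for every fixed $M$, it is at most $r^{-Mn}$ for all large $n$. We write $\epsilon_n$ for any such quantity. A set of states is negligible if its equilibrium probability is. The letter $C$ denotes positive constants independent of $n$, not always the same.

A union of $r^{Cn}$ uniformly negligible sets is negligible. Also, in equilibrium a set $Z$ is entered as often as it is left, and events occur at rate at most $Cnr$. Therefore

$$\Pr\{Z\text{ is visited during }[0,1]\}\le(1+Cnr)\,\pi(Z). \tag{5}$$

*Lemma 1: Let $|f|\le C$, and let every jump of $f$ be $o(1/(n\ln r))$. Let $a$ and $\gamma>0$ be constants. Suppose that outside a negligible set $Z$,*

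$$\sum_yq_{xy}|f(y)-f(x)|\le C,\qquad\text{and}\qquad Qf\le-\gamma\ \text{ whenever } f\ge a.$$

*Then $\{f\ge a+\gamma\}$ is negligible. The conclusion is uniform over any family for which the hypotheses are uniform.*

*Proof:* Fix $M$, and let $\theta=Mn\ln r$. Since $e^y\le1+y+y^2$ for $|y|\le1$, outside $Z$ we have

$$Qe^{\theta f}\le\theta e^{\theta f}\,[Qf+o(1)].$$

On $Z$ we have $Qe^{\theta f}\le Cnr\,e^{C\theta}$. The equilibrium mean of $Qe^{\theta f}$ is zero, so

$$\frac{\theta\gamma}{2}E[e^{\theta f};\,f\ge a,\ Z^c]\le C\theta e^{\theta a}+Cnr\,e^{C\theta}\pi(Z).$$

The last term is negligible. Hence $\pi(f\ge a+\gamma)\le\pi(Z)+C\gamma^{-1}r^{-\gamma Mn}$, and $M$ was arbitrary. ∎

*Lemma 2: For each $\gamma>0$, the set $\{\ell\ge\rho+\gamma\}$ is negligible, uniformly over all rules.*

*Proof:* The jumps of $\ell$ have size $1/(nr)$. For $\ell\ge\rho$, (2) gives $Q\ell\le\Lambda(1-\ell)^2-\ell\le\rho-\ell$. Apply Lemma 1. ∎

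*Lemma 3: Let $\mathcal L$ be a set of links on one side of the network, with $|\mathcal L|/(n\ln r)\to\infty$, and let $b\ge0$ be constant. Suppose that outside a negligible set the links of $\mathcal L$ are seized at total rate at most*

$$b\cdot(\text{number of idle links in }\mathcal L)+|\mathcal L|/4.$$

*Then, outside a negligible set, more than a fraction $\delta=1/(4b+4)$ of $\mathcal L$ is idle.*

*Proof:* The busy fraction $f$ satisfies $Qf\le-f+b(1-f)+\frac14$. This is at most $-\frac14$ when $f\ge1-2\delta$. Apply Lemma 1. ∎

## VII. A LOWER BOUND FOR EVERY RULE

The rule in this section is arbitrary. We describe sequences of events that force a loss, and estimate their probability.

Choose a bounded number of outer switches and call them *special*. A hangup or attempt involving a special switch is a *move*. A *script* prescribes the successive moves in a bounded number of *batches*, each of which may be chosen in the light of the past. Events other than moves are unrestricted.

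We require the following outside a negligible set, until an attempt is lost. When $i$ moves of a batch remain, the moves that the script permits next have total rate at least $i^2/(Cn)$ in a *cheap* batch, and at least $i^2/(Cnr)$ in a *direct* batch. By (2) and Lemma 2, these batches qualify:

(*a*) the hangup, in any order, of $j\le n$ designated calls (cheap);

(*b*) $j$ attempts between a special switch with at least $j$ idle terminals and partners that are not special (cheap);

(*c*) $j$ attempts between two special switches, each with at least $j$ idle terminals (direct).

*Lemma 4: Suppose that each state of a set $\mathcal A$ is assigned a script. Let all batches have length at most $h$, where $1\le h\le n$, and let the direct batches have total length at most $g$. With probability at least*

$$\pi(\mathcal A)\,r^{-g}e^{-Ch\ln(en/h)}-\epsilon_n,$$

*the equilibrium process starts in $\mathcal A$ and, within unit time, follows the script to its end or to a lost attempt.*

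*Proof:* Generate the moves by thinning a Poisson process of rate $Cn$. Take $C$ so large that, with probability at least $\frac12$, there are more points in $[0,1]$ than moves in any of the scripts. Condition on such a set of points. For the moment, count a visit to the negligible set as a success.

Given the past, a point yields a permitted move with probability at least $(i/n)^2/C$, divided by $r$ in a direct batch. Over a batch of length $j\le h$, the product of these bounds, apart from the powers of $r$, is

$$C^{-j}(j!/n^j)^2\ge e^{-Ch\ln(en/h)}.$$

This holds along every history. Multiply over the batches, and remove the visits to the negligible set by (5). ∎

If the scripts force a loss, the expression in Lemma 4 is a lower bound for $L$.

*Proof of the lower bounds on $P^*$ in Theorem 1:*

**Filling one switch.** Fix $u$, and put $k=\min\{m,n\}$ and $\pi_i=\pi(d_u=i)$. For small $\gamma>0$ define $\rho'$ by $\rho'/(1-\rho')=\Lambda(1-\rho-\gamma)$, and let $b_i$ be the binomial $(n,\rho')$ probabilities.

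Equate the upward and downward flows of $d_u$. By Lemma 2,

$$\pi_{i+1}\ge\frac{b_{i+1}}{b_i}\pi_i-L',\qquad L'=L+\epsilon_n.$$

Choose $i_0\le k$ with $\pi_{i_0}\ge1/(n+1)$. The binomial distribution is unimodal, so $b_k/b_i\le1+b_k/b_{i_0}$ for $i_0\le i\le k$. Iteration gives

$$\pi_k\ge\frac{b_k}{b_{i_0}}\left(\frac1{n+1}-nL'\right)-nL'.$$

Whether or not $nL'$ exceeds $1/(2n+2)$, it follows that $\pi_k+nL'\ge b_k/(2n+2)$. By Stirling's formula, and because $\gamma$ is arbitrary,

$$\pi(d_u=k)+nL\ge e^{-nD(\min\{\mu,1\})-o(n)}. \tag{6}$$

If $m<n$ and $d_u=m$, then $u$ has an idle inlet, some outlet is idle, and an attempt between them is blocked. Thus $L\ge\lambda\,\pi(d_u=m)$, and (3) and (6) give the required bound.

**The case $n\le m\le3n/2-1$.** Start from any state with $d_u=n$. Choose $v$ having at most $n/r$ calls with $u$, and make $u,v$ special. The script is as follows.

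1. The calls between $u$ and $v$ hang up. A batch (*b*) restores $d_u=n$.
2. A batch (*a*) or (*b*), of length at most $t+1$, brings $d_v$ into the interval $[t+1,\,n-t-1]$. This interval is nonempty by the hypothesis on $m$.
3. Let $S,T$ be the sets of middle switches now used at $u,v$. The number available to the pair is $x=t-|T\setminus S|$. Since $|T|\ge t+1$, we have $|S\cap T|\ge x+1$. Let $x+1$ calls of $u$ through $S\cap T$ hang up. None of these calls involves $v$, so $x$ is unchanged.
4. There follow $x+1$ attempts between $u$ and $v$.

Both switches have enough idle terminals for the last batch, and at most $x$ of its attempts can be completed. With $h=\max\{\lceil n/r\rceil,t+1\}$, Lemma 4 gives

$$L\ge\pi(d_u=n)\,r^{-t-1}e^{-Ch\ln(en/h)}-\epsilon_n.$$

The quantity $h\ln(en/h)$ is $o(n)$ if $\mu=1$, and is $O(n)=o(t\ln r)$ if $\mu>1$. With (3) and (6), this proves $\ln(1/P^*)\le(1+o(1))\mathcal E$.

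**The case $1<\mu<2$.** Put $j=\lfloor(2n-m)/2\rfloor$. Choose a constant $k_0$, depending only on $\mu$, with $k_0j^2>2nm$ for large $n$.

Make $2^{k_0}$ switches on each side special. From any state, end all calls between special switches, and fill each special switch by a batch (*b*). Call these switches *active*, and arrange them in pairs $u,v$. The *score* of a pair using the sets $S,T$ of middle switches is

$$\sum_{c\in S}c-\sum_{c\in T}c.$$

It lies between $-nm$ and $nm$.

A *round* begins with all active switches full and no calls between them. For each pair, $|S\cap T|\ge2n-m\ge2j$. The calls of $u$ through the $j$ lowest members of $S\cap T$ hang up, and so do the calls of $v$ through the $j$ highest. This raises the score by at least $j^2$ and affects no other active switch. Then $j$ attempts occur between $u$ and $v$. Unless one is lost, both switches are full again, and the new calls leave the score unchanged.

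To end the round, group the pairs in twos, $(u_1,v_1)$ and $(u_2,v_2)$. The crossed pairs $(u_1,v_2)$ and $(u_2,v_1)$ have the same total score as these. Keep active only the crossed pair of larger score. There are again no calls between active switches, and the least score has risen by at least $j^2$ during the round.

By the choice of $k_0$, it is impossible to complete $k_0$ rounds without a loss. The direct batches have total length at most $2^{k_0+1}n$. Lemma 4 and (3) give $P^*\ge r^{-C_\mu n}$. ∎

## VIII. THE PRIMARY GROUP STAYS MIXED

From now on the rule is that of Section IV, with $p\le m$ and (4) in force. Put

$$\omega=\min\{\ln r,\ (n/\ln^2r)^{1/3}\},$$

which tends to infinity by (1), and put

$$K=\lceil\omega\ln r\rceil,\qquad K_1=\lceil\omega^2\ln r\rceil,\qquad K_2=\lceil\omega^3\ln^2r\rceil,\qquad s=\left\lceil\frac n{\omega\ln r}\right\rceil.$$

For large $n$ we have $K\le K_1\le K_2\le\min\{n,\,1+\ln^5r\}$. Also $s\ln r=o(n)$.

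For primary $c$, let $A_{uc}$ and $B_{vc}$ be the indicators that $(u,c)$ and $(v,c)$ are idle. We write $\operatorname{av}$ for an average over the indices shown. Each call uses one link on each side, so we may define

$$a_c=\operatorname{av}_uA_{uc}=\operatorname{av}_vB_{vc},\qquad z=\operatorname{av}_ca_c.$$

Let $X_{uc}=A_{uc}-z$ and $Y_{vc}=B_{vc}-z$.

All inner products and matrix products in this section and the next use averages in place of sums. With this convention $\|X\|_2^2$ is the mean square entry, and is the sum of the squared singular values. The sum of their fourth powers is

$$\|X\|_4^4=\operatorname{av}_{u,u',c,c'}X_{uc}X_{uc'}X_{u'c}X_{u'c'}. \tag{7}$$

In particular, $\|X\|_4$ bounds the operator norm of $X$.

The matrix $(N_{uv}-z_uz_v)$ equals $X\Pi Y^{\mathsf T}$, where $\Pi$ projects orthogonally to the constant vectors. The Cauchy–Schwarz inequality for the trace therefore gives

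$$\sigma\le\|X\|_4\,\|Y\|_4. \tag{8}$$

*Lemma 5: For each $\gamma>0$, the following hold outside a negligible set.*

(*i*) *The state is open, $|\ell-\rho|\le\gamma$, and $z\ge\zeta$.*

(*ii*) *All but at most $K$ switches on each side have $\ell_w\le\rho+\gamma$ and $z_w\ge\zeta$.*

(*iii*) *$\|X\|_4\le\gamma$ and $\|Y\|_4\le\gamma$.*

*Proof:* For a constant $0<\eta\le\eta_0$, consider the hypothesis

$$H(\eta):\quad\text{outside a negligible set, every open state has }\sigma^2+\varphi\le\eta^2.$$

It holds for $\eta=\eta_0$ by definition. We assume $H(\eta)$ and deduce $H(\eta/2)$. In this proof $C$ depends only on $\mu_0$, $\zeta$, and an upper bound for $\Lambda$; it does not depend on $\eta$. Assertions about states are understood to hold outside a negligible set.

**The loads are nearly equal.** Call a pair *thin* if $N_{uv}<\zeta^2/2$. In an open state the fraction of thin pairs is at most

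$$\varphi+4\sigma^2/\zeta^4\le C\eta^2.$$

Every attempt by any other pair is completed in the primary group.

Let $f$ be the number of calls in the reserve, divided by $nr$. In open and closed states alike, $Qf\le-f+C\eta^2$. Lemma 1 gives $f\le C\eta^2$.

Next let $W$ be a set of $K$ switches on one side, and take $f=\operatorname{av}_{w\in W}\ell_w-\ell$. In a closed state $Qf=-f$. In an open state with $f\ge0$, (2) gives

$$Qf\le-f+\Lambda(1-\ell)(1-\ell-f)-\Lambda(1-\ell)^2+C\eta^2\le-f+C\eta^2.$$

The jumps of $f$ are at most $2/(Kn)$, so Lemma 1 applies. There are at most $2r^K$ sets $W$. Hence all but $K$ switches on each side have

$$\ell_w\le\ell+C\eta^2. \tag{9}$$

The numbers $\ell_w-\ell$ average to zero, and $K/r\to0$. Thus $\operatorname{av}_w|\ell_w-\ell|\le C\eta^2$. The bound on the reserve calls then gives $\operatorname{av}_w|z_w-z|\le C\eta^2$. These deviations are at most 1, so

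$$\operatorname{av}_w(\ell_w-\ell)^2+\operatorname{av}_w(z_w-z)^2\le C\eta^2. \tag{10}$$

Moreover $z_w\ge1-n\ell_w/p$. If $\eta^*$ is small enough, (4) and Lemma 2 show that $z\ge\zeta$, and that $z_w\ge\zeta$ for every $w$ satisfying (9). In particular $\varphi\le2K/r$.

**The drift of the norm.** Put $\Delta=\|X\|_4$ and $G=XX^{\mathsf T}X$. The singular values of $G$ are the cubes of those of $X$. Each entry of $G$ is the bilinear form of $X$ evaluated on a row and a column of $X$, both of norm at most 1. Hence

$$\|G\|_2\le\Delta^3,\qquad |G_{uc}|\le\Delta. \tag{11}$$

An event changes at most one entry of $A$, and changes $z$ by at most $1/(rp)$. By (7), it changes $\Delta^4$ by $O(1/(rp))$. The terms of degree two or more in the increment of $X$ contribute $O((1/r+1/p)/(rp))$. Events occur at rate $O(rp)$, and therefore

$$Q\Delta^4=4\langle G,QX\rangle+o(1).$$

Let $F_{uc}$ be the rate at which the link $(u,c)$ is seized, and let $\bar F$ be the average of these rates. Then $QX=-X-(F-\bar F)$, so

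$$Q\Delta^4=-4\Delta^4-4\langle G,F-\bar F\rangle+o(1). \tag{12}$$

In a closed state $F=0$. In an open state define

$$y=\frac{\Lambda n}{p}\,\frac{(1-\ell)^2}{z^2},\qquad y_{uv}=\frac{\Lambda n}{p}\,\frac{(1-\ell_u)(1-\ell_v)}{N_{uv}},$$

except that $y_{uv}=0$ for thin pairs. By (10), the bound $\sigma\le\eta$, and the bound on thin pairs,

$$\operatorname{av}_{u,v}(y_{uv}-y)^2\le C\eta^2.$$

Uniform choice among the available primary switches gives

$$F_{uc}=A_{uc}\operatorname{av}_v(y_{uv}B_{vc})+F'_{uc},$$

where $F'\ge0$ is the contribution of thin pairs and has average at most $C\eta^2$.

We have the identities

$$A_{uc}a_c=X_{uc}a_c+z(a_c-z)+z^2,$$

$$\operatorname{av}_{u,c}A_{uc}a_c-z^2=\operatorname{av}_{u,v}(N_{uv}-z_uz_v).$$

The last expression is at most $\eta$ in absolute value. Replacing $y_{uv}$ by $y$, we obtain

$$F_{uc}-\bar F=yX_{uc}a_c+yz(a_c-z)+F'_{uc}+F''_{uc},\qquad\|F''\|_2\le C\eta.$$

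The first two terms have nonnegative inner products with $G$, because

$$\operatorname{av}_{u,c}G_{uc}X_{uc}a_c=\operatorname{av}_{c,c'}a_c\big(\operatorname{av}_uX_{uc}X_{uc'}\big)^2,$$

$$\operatorname{av}_{u,c}G_{uc}(a_c-z)=\operatorname{av}_u\big(\operatorname{av}_cX_{uc}(a_c-z)\big)^2.$$

By (11) and (12), in open and closed states alike,

$$Q\Delta^4\le-4\Delta^4+C\eta\Delta^3+C\eta^2\Delta+o(1).$$

The right side is at most $-\Delta^4$ once $\Delta$ exceeds a suitable constant multiple of $\eta^{2/3}$. Lemma 1 gives $\|X\|_4\le C\eta^{2/3}$. The same argument applies to $Y$.

**Iteration.** By (8),

$$\sigma^2+\varphi\le C\eta^{8/3}+2K/r\le\eta^2/4,$$

provided that $\eta^*$ is small and $n$ is large. This holds for all states outside a negligible set. Hence the closed states are negligible, and $H(\eta/2)$ holds.

Finitely many repetitions make $\eta$ as small as desired. This proves (*iii*), and, by (9) and Lemma 2, it proves (*ii*). In open states we also have $Q\ell\ge\Lambda(1-\ell)^2-\ell-C\eta^2$. Lemma 1, applied to $-\ell$, completes (*i*). ∎

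The conditions imposed on $\eta^*$ become no stronger when $\rho$ decreases. This justifies conclusion (*iii*) of Section V.

## IX. FEW PARTNERS CAN CAUSE OVERFLOW

Lemma 5 shows that only a small fraction of the switches can be busy on all of a given large set of primary middle switches. We now reduce this fraction to $K_2/r$, for every set of $s$ middle switches at once.

*Lemma 6: There is a constant $\delta>0$ such that the following hold outside a negligible set.*

(*i*) *Call a pair poor if $N_{uv}<\delta\zeta$. Every switch with $z_w\ge\zeta$ belongs to fewer than $K_1$ poor pairs.*

(*ii*) *For every set $H$ of $s$ middle switches, fewer than $K_2$ outer switches on each side have all their links to $H$ busy.*

*Proof:* By symmetry it suffices to treat sets of links on the outlet side.

(*i*) Fix a set $H$ of at least $\zeta p$ primary switches and a set $W$ of $K_1$ outlet switches. Let $\mathcal L=W\times H$, and use Lemma 5 with a small $\gamma$.

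If $z_v\ge\zeta$, then $zz_v\ge\zeta^2$ and

$$\operatorname{av}_u(N_{uv}-zz_v)^2=\operatorname{av}_u(\operatorname{av}_cX_{uc}B_{vc})^2\le\gamma^2.$$

Thus $v$ forms a thin pair with at most a fraction $4\gamma^2/\zeta^4$ of its partners. At most $K$ members of $W$ have $z_v<\zeta$. Thin pairs therefore seize links of $\mathcal L$ at rate at most

$$\Lambda n\,(4K_1\gamma^2/\zeta^4+K).$$

This is at most $|\mathcal L|/4$ if $\gamma$ is small and $n$ is large. The other pairs seize each idle link at rate at most $2\Lambda n/(\zeta^2p)$, which is bounded.

By Lemma 3, more than a fixed fraction $\delta$ of $\mathcal L$ is idle. This holds for all $W,H$ at once, since there are at most $r^{K_1}2^m$ choices. Hence, for every such $H$, fewer than $K_1$ outlet switches have fewer than $\delta|H|$ idle links to $H$. To obtain (*i*), take for $H$ the primary switches to which a given inlet switch has idle links.

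(*ii*) Now let $|H|=s$, $|W|=K_2$, and $\mathcal L=W\times H$. Then $|\mathcal L|\ge\omega^2n\ln r$.

Pairs that are not poor seize each idle primary link at rate at most $\Lambda n/(\delta\zeta p)$, and never use the reserve. By (*i*) and Lemma 5, poor pairs seize links of $\mathcal L$ at rate at most

$$\Lambda n\left(\frac{K_2K_1}{r}+K\right)\le|\mathcal L|\,\Lambda\left(\frac{K_1\omega\ln r}{r}+\frac2\omega\right)=o(|\mathcal L|).$$

By Lemma 3, some link of $\mathcal L$ is idle. There are at most $r^{K_2}2^m$ choices of $W,H$, and (*ii*) follows. ∎

## X. OPTIMAL ROUTING THEOREMS

*Proof of Theorem 2:* The assertion about closed states is part of Lemma 5.

Put $\beta=\Lambda K_2/r$, so that $\beta\to0$. Lemma 6(*ii*), the order of hunting, and (2) give the following fact, outside a negligible set.

(∗) If $j\ge p$ and $w$ has at least $s$ idle links to the first $j$ middle switches, then calls at $w$ are placed on middle switches above $j$ at rate at most $\beta n$.

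**Heavily loaded switches.** Define $\rho'$ by $\rho'/(1-\rho')=\Lambda(1-\rho+\gamma)$, and let $b_i$ be the binomial $(n,\rho')$ probabilities. Equate the upward and downward flows of $d_w$. By Lemma 5(*i*),

$$\pi(d_w=i+1)\le\frac{b_{i+1}}{b_i}\pi(d_w=i)+\epsilon_n.$$

Iterating from the mode of the binomial gives $\pi(d_w=i)\le(n+1)b_i+\epsilon_n$ above the mode. Since $\gamma$ is arbitrary and $s=o(n)$,

$$\pi(d_w>p-s)\le e^{-nD(\mu_0)+o(n)}. \tag{13}$$

**The lower part of the reserve.** Let $k=\min\{m,n\}$ and $g=(k-p)/4$. By hypothesis $g\ge n/C$. Let $j_w$ be the number of reserve calls at $w$.

When $d_w\le p-s$, (∗) applies with $j=p$. Hence

$$(i+1)\,\pi(j_w=i+1)\le\beta n\,\pi(j_w=i)+\Lambda n\,\pi(d_w>p-s)+\epsilon_n.$$

Iterating over $i\ge g$ gives

$$\pi(j_w\ge2g)\le n\left[(C\beta)^{g-1}+C\pi(d_w>p-s)\right]+\epsilon_n.$$

The term $(C\beta)^{g-1}$ is smaller than any fixed exponential in $n$.

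Let $\Omega$ be the set of states in which some outer switch has $j_w\ge2g$. By (13), and because $r=e^{o(n)}$,

$$\pi(\Omega)\le e^{-nD(\mu_0)+o(n)}. \tag{14}$$

Outside $\Omega$, every pair has an available switch among $p+1,\dots,k$. This proves the theorem when $m\le n$.

**The upper part of the reserve.** Let $m>n$, and fix $u,v$. A call is *high* if its middle switch is numbered above $n$. Let $x_0$ be the number of high calls between $u$ and $v$. Let $x_u,x_v$ be the numbers of other high calls at $u,v$, and put

$$I=x_0+(x_u-s)^+ +(x_v-s)^+.$$

An event changes $I$ by at most 1, and $I$ decreases at rate at least $I$. It can increase only from a state in $\Omega$.

If $x_u\ge s$, then $u$ has at most $n-s$ calls through the first $n$ middle switches, and (∗) applies with $j=n$. The same holds for $v$. Attempts between $u$ and $v$ occur at rate at most $\Lambda n/r\le\beta n$. Consequently

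$$(i+1)\,\pi(I=i+1)\le3\beta n\,\pi(\{I=i\}\cap\Omega)+\epsilon_n.$$

Iteration from $i=0$ multiplies each error term by at most $e^{3\beta n}$, so

$$\pi(I=i)\le\pi(\Omega)\frac{(3\beta n)^i}{i!}+\epsilon_n,\qquad i\ge1.$$

If no middle switch is available to $u,v$, then the state is in $\Omega$ and $I\ge t-2s$. For any $b\ge1$, this event therefore has probability at most

$$\pi(\Omega)\,b^{\,2s-t}e^{3\beta nb}+\epsilon_n.$$

When $t\le2s$ the bound follows from membership in $\Omega$ alone.

Take $b=r/\ln^6r$. Then $\beta b\to0$ and $b^{2s}=e^{o(n)}$. Summing over pairs, and using (2), (3), and (14), proves the theorem. ∎

*Proof of Theorem 1:* The lower bounds on $P^*$ were proved in Section VII. In Theorem 2 the constant $\mu_0$ may be taken arbitrarily near $\min\{\mu,1\}$, and $\ln\ln r=o(\ln r)$. Thus $\ln(1/P^*)\ge(1-o(1))\mathcal E$ throughout the range (1). ∎

## XI. COMPARISON WITH RANDOM HUNTING

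*Proof of Theorem 3:* Lemmas 5 and 6 apply with $p=m$. Fix $u,v$, and let $S,T$ be the sets of middle switches that they use. The *type* $\xi$ of the pair lists the sizes of the four cells into which $S,T$ divide $\{1,\dots,m\}$. There are $O(n^3)$ types.

Let $P(\xi)$ be the equilibrium probability that the type is $\xi$ and no call joins $u$ to $v$. Let $P^\circ(\xi)$ be the probability of $\xi$ for the independent sets that define $J$. Every possible type has $P^\circ(\xi)\ge e^{-Cn}$. Put $R=P/P^\circ$.

Let $\bar\xi$ be the vector of cell sizes for which $|S|=|T|=\rho n$ and $|S\cap T|=\rho^2n^2/m$. Call a type *$\varepsilon$-interior* if its four cells, $n-|S|$, and $n-|T|$ are all at least $\varepsilon n$.

**A reversible comparison process.** Put $\kappa=\rho/(1-\rho)$. Let each member of $S$ leave at rate 1. Let a uniformly chosen nonmember, if there is one, join at rate $\kappa(n-|S|)$. Let $T$ evolve independently in the same way. The type is then a Markov process, reversible with respect to $P^\circ$. Denote its rates by $q^\circ(\xi,\xi')$, and their sum over $\xi'$ by $q^\circ(\xi)$.

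In the actual network, let $H$ be a set of at least $\varepsilon n/2$ middle switches to which $u$ has idle links. By Lemma 5(*iii*), for all but an arbitrarily small fraction of the partners, the share of $H$ that is available is arbitrarily close to $z$. The same is true of the set of all idle links of $u$.

Thus, for any $\gamma>0$, outside a negligible set, calls between $u$ and partners other than $v$ seize links to $H$ at rate at least

$$(1-\gamma)\,\kappa\,(n-d_u)\,\frac{|H|}{m-d_u}.$$

The total rate of attempts at $u$ is at most $(1+\gamma)\kappa(n-d_u)$. The same bounds hold for $v$. When no call joins $u$ to $v$, hangups have exactly the rates of the comparison process.

Equating the flows out of and into the states counted by $P(\xi)$ gives, for $\varepsilon$-interior $\xi$,

$$(1+\gamma)\,q^\circ(\xi)P(\xi)\ge(1-\gamma)\sum_{\xi'}P(\xi')\,q^\circ(\xi',\xi)-\epsilon_n.$$

By reversibility,

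$$R(\xi)\ge(1-2\gamma)\sum_{\xi'}\frac{q^\circ(\xi,\xi')}{q^\circ(\xi)}R(\xi')-\epsilon_n. \tag{15}$$

**Interior types.** The rule is symmetric in the outer switches. By Lemma 5 and (8), with probability tending to 1 the type is within $o(n)$ of $\bar\xi$. By Markov's inequality, with probability tending to 1 at most $h=\lceil n/\sqrt r\rceil$ calls join $u$ to $v$.

Apply Lemma 4 to the hangup of these calls, and then apply (5). We find a type within $o(n)$ of $\bar\xi$ at which $R\ge P\ge e^{-o(n)}$. Near $\bar\xi$, every transition of the comparison process has coefficient at least $1/C$ in (15). It follows that, for small fixed $\alpha>0$,

$$R(\xi)\ge e^{-C\alpha n}\quad\text{whenever }|\xi-\bar\xi|\le\alpha n. \tag{16}$$

Now let $\xi_1$ be $\varepsilon$-interior. Passing to a subsequence, suppose that $\xi_1/n$ converges. We use Kurtz's law of large numbers [14]: a Markov process with finitely many kinds of jumps of order $1/n$, whose rates divided by $n$ converge uniformly to Lipschitz functions near the limiting path, follows its drift equation on bounded time intervals, in probability.

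In the drift equation of the comparison process, $|S|$ and $|T|$ tend monotonically to $\rho n$. The difference $|S\cap T|-|S||T|/m$ decays at exponential rate at least 2. Each cell is left at a bounded rate per member, and so remains positive.

Consequently there are constants $C'$ and $\varepsilon'>0$, depending on $\alpha$ and $\varepsilon$, with the following property. With probability at least $\frac12$, the process started at $\xi_1$ reaches the region (16) in at most $C'n$ jumps, through $\varepsilon'$-interior types. Iterating (15) until that time gives

$$R(\xi_1)\ge\tfrac12(1-2\gamma)^{C'n}e^{-C\alpha n}-\epsilon_n.$$

Let first $\gamma$ and then $\alpha$ tend to zero. For each fixed $\varepsilon$, and all $\varepsilon$-interior $\xi_1$, we obtain

$$P(\xi_1)\ge e^{-o(n)}P^\circ(\xi_1). \tag{17}$$

**Seizing the last available links.** Apply Lemma 3 to all $rh$ links on one side of a set of $h$ middle switches. Pairs that are not poor seize each idle link at a bounded rate. There are at most $2K_1r$ poor pairs, and their total rate of attempts is at most $2\Lambda K_1n=o(rh)$.

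Taking all such sets at once, we find that outside a negligible set all but $h$ middle switches have at least $r/C$ idle links on each side. By Lemma 5(*ii*), all but $K$ outer switches on each side have at least $n/C$ idle terminals.

Suppose then that $x\ge2h$ middle switches are available to $u,v$, and let $w$ be $u$ or $v$. Each call chooses a given available switch with probability at least $1/m$. Hence calls between $w$ and its other partners reduce $x$ at rate at least

$$(n-d_w)\,x/(Cn). \tag{18}$$

**Completion.** Let $\xi^*$ be the most probable type under $P^\circ$ among those with $S\cup T=\{1,\dots,m\}$. For small fixed $\varepsilon$, let $\xi_1$ be a type nearest to $(1-\varepsilon)\xi^*+\varepsilon\bar\xi$. It is $(\varepsilon/C)$-interior, and has at most $2\varepsilon n$ available middle switches. By Stirling's formula and (17),

$$P(\xi_1)\ge J\,e^{-C\varepsilon\ln(1/\varepsilon)n-o(n)}.$$

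Start a script from a state counted by $P(\xi_1)$. If neither $u$ nor $v$ has $4\varepsilon n$ idle terminals, then

$$|S\cap T|\ge2n-m-8\varepsilon n\ge\lceil4\varepsilon n\rceil.$$

In that case let $\lceil4\varepsilon n\rceil$ calls of $u$ through $S\cap T$ hang up. This makes no new middle switch available.

One of the two switches now has at least $4\varepsilon n$ idle terminals. By (18), a cheap batch at that switch reduces the number of available middle switches to at most $2h$. A direct batch of $2h+1$ attempts then forces a loss.

Since $h\ln r=o(n)$, Lemma 4 gives

$$L\ge J\,e^{-C\varepsilon\ln(1/\varepsilon)n-o(n)}.$$

The constant $C$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ and using (3) proves the theorem. ∎

It remains to verify the first line of the table in Section V. Let $\mu<1$, and consider sets $S$ that omit about $\alpha n$ middle switches. A set $T$ of size at least $\rho n$ covers the omitted ones with probability at least $[(\rho-\alpha)/\mu]^{\alpha n+o(n)}$. Therefore

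$$\liminf\frac{\ln J}{n}\ge-D(\mu-\alpha)+\alpha\ln\frac{\rho-\alpha}{\mu}=-D(\mu)+\alpha\ln\frac{1-\rho}{1-\mu}+O(\alpha^2).$$

For small $\alpha>0$ this exceeds $-D(\mu)$. The other lines follow from the explicit formula for $J$.
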